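# Sharp Degeneracy Bounds and Optimality Conditions for Generic Multiobjective Bilevel Programs under a Lower-Level Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth bilevel programs with $N$ upper-level objectives, a closed preference, and a possibly nonconvex lower level. We assume locally bounded lower-level sublevel sets and a weakened linear independence condition at the lower-level solutions. For almost every perturbation in an explicit finite-dimensional family, local solutions then satisfy a multiplier rule without calmness or any further constraint qualification. The rule adds to the equations of the combined approach a positive semidefinite multiplier, whose size is the nullity $r$ of a lower-level bordered Hessian. Our main result bounds the total degeneracy of all lower-level solutions by $N-1$. In particular, $r(r+1)(r+2)/6\le N-1$, whatever the number of variables. The extra multiplier is absent outside a set of Hausdorff dimension at most $N-2$. In suitable dimensions, every list of degeneracy types allowed by the bound occurs for an open set of data, with an extra multiplier that must have full rank.

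*Key words:* multiobjective optimization; bilevel programming; necessary optimality condition; partial calmness; genericity

*MSC2020 subject classification:* Primary: 90C29, 90C46; secondary: 90C26, 90C31, 90C33

## 1. Introduction.

Let $F,G,f,g$ be $C^\infty$ maps from $\mathbb R^n\times\mathbb R^m$ into $\mathbb R^N,\mathbb R^q,\mathbb R,\mathbb R^p$, respectively. This paper concerns the problem

$$\text{(BLPP)}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t. } y\in S(x),\quad G(x,y)\le0 .$$

Here $S(x)$ is the solution set, and $V(x)$ the optimal value, of

$$(P_x)\qquad \min_y\ f(x,y)\quad\text{s.t. } g(x,y)\le0 .$$

Objective vectors are compared by a nonreflexive preference $\prec$. A feasible pair $(\bar x,\bar y)$ is a local solution if no nearby feasible pair has $F(x,y)\prec F(\bar x,\bar y)$.

**Definition 1.1 (Mordukhovich [14, Definition 5.55]).** Put $l(a)=\{a':a'\prec a\}$. The preference is *closed* around $\bar a$ if $a\in\overline{l(a)}$ for all $a$ near $\bar a$, and if $a''\in\overline{l(a')}$ and $a'\prec a$ always imply $a''\prec a$.

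Preferences are assumed closed around $F(\bar x,\bar y)$. The main example is the Pareto preference, in which $a'\prec a$ means $a'\le a$ and $a'\ne a$.

The combined approach of Ye and Zhu [18] imposes both $f-V\le0$ and the lower-level Karush–Kuhn–Tucker (KKT) system. Ye [17, Theorems 4.1 and 4.3] developed it for (BLPP) and stated conditions for Clarke, Mordukhovich, strong and piecewise (C-, M-, S- and P-) stationarity. Her Theorem 4.1 assumes partial calmness, Lipschitz continuity of $V$, and a constraint qualification for mathematical programs with equilibrium constraints (MPECs). Her Theorem 4.3 assumes weak calmness.

Later work on these hypotheses mostly treats one objective. Jongen and Shikhman [10] described generic problems with $n=1$, and Ke et al. [11] proved that partial calmness of a combined program is generic in that case. Dorsch et al. [5] obtained a generic nondegenerate reduction for an unconstrained lower level with one variable. Bouza Allende and Still [4] studied generic properties of the KKT approach. Ma et al. [12] weakened partial calmness by adding lower-level second-order conditions as constraints, while Bai and Ye [1] and Bai et al. [2] used directional hypotheses. Jiang et al. [9] showed that lower-level nondegeneracy is prevalent at almost every $x$, but not at every $x$. This does not decide what happens at the values of $x$ that the leader selects.

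Two examples show that the number of objectives matters. Both use the Pareto preference.

**Example 1.1.** Let $f=y^4+x_1y^2+x_2y$ and $F=(x_1+y,\ x_1-y)$, with no constraints. If $\nabla_yf(x,y)=0$, then

$$f(x,z)-f(x,y)=(z-y)^2\big((z+y)^2+2y^2+x_1\big).$$

The feasible set is therefore given by $x_2=-4y^3-2x_1y$ and $x_1\ge-2y^2$. On it, $\max_iF_i=x_1+|y|$ is positive near the origin, except at the origin. So the origin is a local solution.

At this point $\nabla f=0$, the Clarke gradient of $V$ is $\{0\}$, and $\nabla(\nabla_yf)=(0,1,0)$. The $x_1$-component of the stationarity equation of [17] reads $\lambda_1+\lambda_2=0$. No nonzero $\lambda\ge0$ satisfies it.

**Example 1.2.** Let $f=(y-x)^2/2$, $g=-y$ and $F=(-x-y,\ 2x-y)$. Then $S(x)=\{\max(x,0)\}$ and the origin is a solution. The value function is $C^1$, the MPEC linear independence constraint qualification (LICQ) holds, and convexity gives partial calmness. The two multipliers of the complementarity pair are $\lambda_1-2\lambda_2$ and $\lambda_2-2\lambda_1$. Their sum is negative, so S-stationarity fails.

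Thus part (III) of [17, Theorem 4.1] needs correction. Its proof passes signs to a limit in [17, Proposition 2.2], but an index that is biactive at the limit need not be biactive along the sequence.

We show that, for generic data, a single inequality controls both phenomena. Each lower-level solution receives a type $(r,b)$, where $r$ is the nullity of a bordered Hessian and $b$ counts vanishing multipliers. Set

$$\kappa(r,b)=\binom{r+2}{3}+rb,\qquad c(r,b)=\kappa(r,b)+\binom{r+1}{2}+b .$$

If $\bar y$ has type $(r_0,b_0)$ and the other points of $S(\bar x)$ have types $(r_j,b_j)$, $1\le j\le k$, the inequality is

$$D:=\kappa(r_0,b_0)+\sum_{j=1}^k c(r_j,b_j)\ \le\ N-1. \tag{1}$$

Theorem 4.1 proves (1), together with a multiplier rule that needs neither calmness nor an MPEC constraint qualification. The rule has one additional multiplier, an $r_0\times r_0$ matrix. For the Pareto preference, consider the active constraints that are discarded when a lower-level basis is chosen (Definition 2.1). At most $N-1-D$ of them need violate the sign conditions of S-stationarity. Theorem 5.1 shows that both bounds are attained on open sets of data.

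These results have restrictions. They require the lower-level conditions of Definition 2.2, which hold, for example, under LICQ and local boundedness. Theorem 4.1 concerns almost every perturbation, so it does not contain the theorems of [17] for individual data. At a biactive constraint inside the basis, only one multiplier is given a sign (see Remark 3.2).

Section 2 collects the tools. Section 3 derives the multiplier rule, §4 proves the main theorem, and §5 establishes sharpness.

## 2. Preliminaries and preliminary results.

We write $L(x,y,u)=f(x,y)+\langle u,g(x,y)\rangle$. An index set used as a subscript selects components. Symmetric matrices carry the trace inner product, and $A\succeq0$ means that $A$ is positive semidefinite.

### 2.1. Background.

Let $N(\cdot\,;\Omega)$ denote the limiting normal cone to $\Omega$. Let $\mathcal N$ be the set of limits of proximal normals to $\overline{l(a)}$ at $a'$, as $a,a'\to F(\bar x,\bar y)$. This is the closed cone denoted by $N_+$ in [17]. For the Pareto preference, $\mathcal N=\mathbb R^N_+$.

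**Proposition 2.1.** *Let $\bar w$ be a local solution, for a closed preference, of*

$$\min F(w)\quad\text{s.t. }\Psi(w)\in\Omega,\quad \vartheta(w)\le0 .$$

*Assume that $F,\Psi$ are $C^1$, $\Omega$ is closed, and $\vartheta$ is finite and convex with $\vartheta(\bar w)=0$. Then some nonzero $(\lambda,\eta,\mu)\in\mathcal N\times N(\Psi(\bar w);\Omega)\times\mathbb R_+$ satisfies*

$$0\in\nabla F(\bar w)^T\lambda+\nabla\Psi(\bar w)^T\eta+\mu\,\partial\vartheta(\bar w).$$

This is a known Fritz John rule. For the feasible set $\mathcal F$, there is a unit $\lambda\in\mathcal N$ with $-\nabla F(\bar w)^T\lambda\in N(\bar w;\mathcal F)$; see [19, Theorem 1.3], [14, §5.3] and the proof of [17, Theorem 2.1]. The chain rule [15, Theorem 10.49] then either expands this normal vector or supplies a nonzero multiplier with $\lambda=0$.

We also use Sard's theorem and the following refinement (Federer [6, Theorem 3.4.3]). Under a $C^\infty$ map, the image of the set where the derivative has rank at most $t$ has Hausdorff dimension at most $t$.

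### 2.2. Bases and types of lower-level solutions.

**Definition 2.1 (Basis and type).** Let $z\in S(\bar x)$. A set $K$ of indices active at $z$ is a *basis* at $z$ if

(i) the vectors $\nabla_yg_i(\bar x,z)$, $i\in K$, are linearly independent, and

(ii) $z$ is a local minimizer of $f(\bar x,\cdot)$ subject only to $g_K(\bar x,\cdot)\le0$.

A basis determines a unique $u\ge0$ that vanishes outside $K$ and satisfies $\nabla_yL(\bar x,z,u)=0$. Define

$$H_K=\begin{pmatrix}\nabla_y^2L&\nabla_yg_K^T\\ \nabla_yg_K&0\end{pmatrix}.$$

The *type* of the basis is $(r,b)$, where $r=\dim\ker H_K(\bar x,z,u)$ and $b=|\{i\in K:u_i=0\}|$.

Under LICQ, the whole active set is a basis. If $(P_{\bar x})$ has convex data and the KKT condition holds at $z$, choose a multiplier whose support has linearly independent gradients. That support is a basis with $b=0$. Type $(0,0)$ means that strict complementarity and the second-order sufficient condition hold for the problem in (ii).

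**Definition 2.2 (Admissibility).** A feasible pair $(\bar x,\bar y)$ is *admissible* if every point of $S(\bar x)$ has a basis and, for some $\alpha>V(\bar x)$, the sets $\{z:g(x,z)\le0,\ f(x,z)\le\alpha\}$ are uniformly bounded for $x$ near $\bar x$.

Given a basis $K$ at $z$, choose a coordinate projection $\rho:\mathbb R^m\to\mathbb R^{m-|K|}$ such that

$$y\mapsto(h,s)=(\rho y,\,-g_K(x,y))$$

is a local diffeomorphism near $(\bar x,z)$. Denote its inverse by $\psi(x,h,s)$, and put $\varphi(x,h,s)=f(x,\psi(x,h,s))$. We call $\psi$ a *chart*.

For $u$ supported in $K$, we have $\varphi=L(x,\psi,u)+\langle u_K,s\rangle$. Hence, at any point with $s=0$ and $\nabla_h\varphi=0$, the choice $u_K=\nabla_s\varphi$ gives $\nabla_yL=0$. At such a point, $\nabla_h^2\varphi$ represents the restriction of $\nabla_y^2L$ to $\ker\nabla_yg_K$, so it has the same nullity as $H_K$.

The next lemma is a standard codimension count for degenerate minima. A 3-jet means a Taylor polynomial of order three.

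**Lemma 2.1.** *Let $K$ be a basis of type $(r,b)$ at $z$, and let $J=\{i\in K:u_i=0\}$. At $(\bar x,\rho z,0)$, with $U=\ker\nabla_h^2\varphi$, one has*

$$\begin{gathered}\nabla_h\varphi=0,\qquad \dim U=r,\qquad \nabla_h^3\varphi|_{U\times U\times U}=0,\\ \partial_{s_i}\varphi=0\quad\text{and}\quad\nabla_h\partial_{s_i}\varphi\perp U\qquad(i\in J).\end{gathered}\tag{2}$$

*These conditions define a submanifold of codimension $m-|K|+c(r,b)$ in the space of 3-jets in $(h,s)$. They do not restrict the constant term.*

**Proof.** The first-order conditions and the value of $\dim U$ follow from the preceding discussion. Let $e\in U$. For small $t$ of either sign, minimality gives

$$0\le\varphi(\bar x,\rho z+te,0)-\varphi(\bar x,\rho z,0)=\tfrac16t^3\nabla_h^3\varphi[e,e,e]+O(t^4).$$

So the cubic form vanishes on $U$, and polarization gives the trilinear statement. Now take also $s_i=t^2$ for one $i\in J$. The increment becomes $t^3\langle\nabla_h\partial_{s_i}\varphi,e\rangle+O(t^4)$, so this coefficient vanishes too.

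The first-order conditions are $m-|K|+b$ independent equations. Symmetric matrices of nullity $r$ form a submanifold of codimension $\binom{r+1}2$, on which the kernel varies smoothly. Given the kernel, the remaining conditions are $\binom{r+2}3+rb$ independent linear equations on other Taylor coefficients. □

### 2.3. A selection lemma.

The following is a form of Lovász's colorful Helly theorem (see Bárány [3]), with its usual extremal proof. Related results for MPECs are Gfrerer's strong M-stationarity [7] and Harder's derivation of M-stationarity from branch multipliers [8].

**Lemma 2.2.** *Let $\Lambda$ be a compact convex set of dimension at most $d$ in a Euclidean space. Let $a_i,a_i'$, with $i$ in a finite set $B$, be affine functions. Suppose that, for every selection $\ell_i\in\{a_i,a_i'\}$, some point of $\Lambda$ satisfies $\ell_i\ge0$ for all $i$. Then there are $\zeta\in\Lambda$ and $B'\subseteq B$ with $|B'|\le d$ such that*

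$$a_i(\zeta)a_i'(\zeta)=0\quad(i\in B'),\qquad a_i(\zeta)\ge0,\ \ a_i'(\zeta)\ge0\quad(i\notin B').$$

**Proof.** For each selection, take the point of least norm in $\Lambda\cap\bigcap_i\{\ell_i\ge0\}$. Fix a selection for which this norm is largest, and call its point $\zeta$.

The convex set $C=\{\zeta'\in\Lambda:\|\zeta'\|<\|\zeta\|\}$ misses $\bigcap_i\{\ell_i\ge0\}$, whereas all these half-spaces contain $\zeta$. By Helly's theorem in the affine hull of $\Lambda$, the set $C$ misses $\bigcap_{i\in B'}\{\ell_i\ge0\}$ for some $B'$ with $|B'|\le d$. Take $B'$ minimal. Then $\zeta$ is the unique point of least norm in $\Lambda\cap\bigcap_{i\in B'}\{\ell_i\ge0\}$. By convexity, an inequality inactive at $\zeta$ could be deleted, so $\ell_i(\zeta)=0$ on $B'$.

Switch the selection at one index $i\notin B'$. The new least-norm point satisfies the inequalities indexed by $B'$ and has norm at most $\|\zeta\|$. It therefore equals $\zeta$, and both functions with index $i$ are nonnegative there. □

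## 3. A multiplier rule without calmness.

Let $(\bar x,\bar y)$ be admissible, with $S(\bar x)=\{y^0,\dots,y^k\}$ and $y^0=\bar y$. Choose a basis $K_j$ at each $y^j$, with multiplier $u^j$ and type $(r_j,b_j)$. Write $K=K_0$ and $\bar u=u^0$. Let $I_G$ and $I$ be the active sets of $G$ and $g$ at $(\bar x,\bar y)$, and put

$$I_+=\{i:\bar u_i>0\},\qquad I_0=I\setminus I_+,\qquad B=I\setminus K\subseteq I_0 .$$

Thus $|I_0|=b_0+|B|$. We use the variable $w=(x,y,u)$, where $u\in\mathbb R^I$ is extended by zero, and we set $\bar w=(\bar x,\bar y,\bar u)$.

Let $Z$ be a matrix whose $r_0$ columns span $\ker H_K(\bar w)$. Its first $m$ rows form a matrix $Z_y$ of rank $r_0$, by Definition 2.1(i). Define

$$R(w)=Z^TH_K(w)Z,\qquad \tau_j(x,y)=L(x,y^j,u^j)-f(x,y)\quad(1\le j\le k).$$

These functions vanish at $\bar w$.

**Definition 3.1 (Multipliers).** A *multiplier* is a tuple $\zeta=(\lambda,\eta^G,\eta^g,\beta,\eta^u,A,\nu)$, with $A$ symmetric of order $r_0$, such that $\nabla_w\mathcal L(\bar w)=0$, where

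$$\mathcal L=\langle\lambda,F\rangle+\langle\eta^G,G_{I_G}\rangle+\langle\eta^g,g_I\rangle+\langle\beta,\nabla_yL\rangle-\langle\eta^u,u_{I_0}\rangle-\langle A,R\rangle-\langle\nu,\tau\rangle. \tag{3}$$

The multipliers form a linear space $\mathcal V$. We consider the basic sign conditions

$$\lambda\in\mathcal N,\quad\eta^G\ge0,\quad\nu\ge0,\quad A\succeq0,\quad\eta_i^u\ge0\ \ (i\in I_0\cap K), \tag{4}$$

the M-condition

$$\min(\eta_i^g,\eta_i^u)>0\quad\text{or}\quad\eta_i^g\eta_i^u=0\qquad(i\in B), \tag{5}$$

and, for a partition $B=P\cup Q$, the P-condition

$$\eta_i^g\ge0\ \ (i\in P),\qquad\eta_i^u\ge0\ \ (i\in Q). \tag{6}$$

An index $i\in I_0$ is called *strong* if $\eta_i^g\ge0$ and $\eta_i^u\ge0$.

**Remark 3.1.** Suppose that $A=0$. The $u$-equations then say that $(\nabla_yg\,\beta)_i$ is zero on $I_+$ and equals $\eta_i^u$ on $I_0$. The other equations are (24)–(25) of [17], with $\nu_j$ in place of $\mu\alpha^j$. If also $b_0=0$, then $B=I_0$, and (5) and (6) are the full M- and P-conditions of [17].

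The terms for competing lower-level solutions go back to Mirrlees [13]. Attaching a multiplier to a lower-level second-order condition follows Ma et al. [12], who assume a form of partial calmness.

We avoid calmness by constructing an explicit subset of the feasible set.

**Lemma 3.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that $y\in S(x)$ whenever $t:=\|w-\bar w\|\le\delta$ and*

$$\nabla_yL(w)=0,\qquad g_K(x,y)=0,\qquad0\le u_B\perp-g_B(x,y)\ge0, \tag{7}$$

$$u_i\ge\varepsilon t\ \ (i\in I_0\cap K),\qquad R(w)\succeq\varepsilon t\,\mathrm{Id},\qquad\tau_j(x,y)\ge\varepsilon t\ \ (1\le j\le k). \tag{8}$$

**Proof.** Otherwise there are $w_l\to\bar w$ satisfying (7)–(8) with $y_l\notin S(x_l)$. Then $t_l>0$, and $y_l$ is feasible for $(P_{x_l})$ when $l$ is large. Choose a feasible $z_l$ with $f(x_l,z_l)<f(x_l,y_l)$. By admissibility, a subsequence of $z_l$ converges, and its limit is some $y^j$.

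*Case 1: $j\ge1$.* The chart at $y^j$ gives points $\hat z_l=z_l+O(t_l)$ with

$$g_{K_j}(\bar x,\hat z_l)=g_{K_j}(x_l,z_l)\le0 .$$

Since $K_j$ is a basis, $f(\bar x,\hat z_l)\ge V(\bar x)$. Since $\nabla_yL(\bar x,y^j,u^j)=0$,

$$\begin{aligned}f(x_l,z_l)-f(\bar x,\hat z_l)&=L(x_l,z_l,u^j)-L(\bar x,\hat z_l,u^j)\\&=\langle\nabla_xL(\bar x,y^j,u^j),x_l-\bar x\rangle+o(t_l)\\&=L(x_l,y^j,u^j)-V(\bar x)+o(t_l).\end{aligned}$$

Hence $f(x_l,z_l)-f(x_l,y_l)\ge\tau_j(x_l,y_l)+o(t_l)>0$, a contradiction.

*Case 2: $j=0$.* Use the chart at $\bar y$. For $\xi=(h,s)$ near zero, put

$$\Gamma(w,\xi)=L(x,\psi(x,\rho y+h,s),u)-L(x,\psi(x,\rho y,0),u)+\langle u_K,s\rangle .$$

If $w$ satisfies (7) and $z=\psi(x,\rho y+h,s)$, then

$$\Gamma(w,\xi)=f(x,z)+\langle u_B,g_B(x,z)\rangle-f(x,y).$$

Thus $\Gamma(\bar w,\xi)\ge0$ for small $\xi$ with $s\ge0$. On the other hand, the points $z_l$ give $\xi_l\to0$ with $s_l\ge0$ and $\Gamma(w_l,\xi_l)<0$.

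For $i\in I_+$, the derivative $\partial_{s_i}\Gamma$ is positive near $(\bar w,0)$. We may therefore replace these components of $s_l$ by zero. The strict inequality persists, so $\xi_l\ne0$, and now $\langle\bar u_K,s_l\rangle=0$.

Taylor's formula with integral remainder gives a smooth symmetric matrix function $M$ such that

$$\Gamma(w,\xi)=\langle u_K,s\rangle+\tfrac12\xi^TM(w,\xi)\xi$$

whenever $w$ satisfies (7). Moreover,

$$M(w_l,\xi_l)-M(\bar w,\xi_l)=M(w_l,0)-M(\bar w,0)+o(t_l).$$

By (8), it follows that

$$0>\Gamma(\bar w,\xi_l)+\varepsilon t_l\|s_l\|+\tfrac12\xi_l^T[M(w_l,0)-M(\bar w,0)]\xi_l+o(t_l\|\xi_l\|^2). \tag{9}$$

The first two terms are nonnegative, so each is $O(t_l\|\xi_l\|^2)$. Along a subsequence, therefore,

$$\xi_l/\|\xi_l\|\to\bar\xi=(\bar h,0),\qquad\bar\xi^TM(\bar w,0)\bar\xi=0 .$$

Put $e(w)=\nabla_h\psi(x,\rho y,0)\bar h$. For $w$ satisfying (7),

$$\nabla_yg_K(x,y)e(w)=0,\qquad\bar\xi^TM(w,0)\bar\xi=e(w)^T\nabla_y^2L(w)e(w).$$

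The form $\nabla_y^2L(\bar w)$ is positive semidefinite on $\ker\nabla_yg_K(\bar x,\bar y)$, and it vanishes at $e(\bar w)\ne0$. Hence $(e(\bar w),\omega)=Za$ for some $\omega$ and some $a\ne0$. If $r_0=0$, this is already a contradiction.

Otherwise set $v_l=(e(w_l),\omega)=Za+O(t_l)$. Because $H_K(w_l)Za=O(t_l)$,

$$\bar\xi^TM(w_l,0)\bar\xi=v_l^TH_K(w_l)v_l=a^TR(w_l)a+O(t_l^2)\ge\varepsilon t_l\|a\|^2+O(t_l^2).$$

Drop the first two terms of (9) and divide by $t_l\|\xi_l\|^2$. The matrices $[M(w_l,0)-M(\bar w,0)]/t_l$ are bounded, so in the limit $0\ge\varepsilon\|a\|^2/2$. This is a contradiction. □

**Theorem 3.1.** *Let $(\bar x,\bar y)$ be an admissible local solution of (BLPP) with $S(\bar x)$ finite, and choose any bases. Then some nonzero multiplier satisfies (4) and (5). For each partition of $B$, some nonzero multiplier satisfies (4) and (6).*

**Proof.** Let $\Xi$ be the compact set of gradients at $\bar w$ of the functions

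$$u_i\ \ (i\in I_0\cap K),\qquad a^TRa\ \ (\|a\|=1),\qquad\tau_j\ \ (1\le j\le k).$$

For $\varepsilon>0$, define the convex function

$$\vartheta_\varepsilon(w)=2\varepsilon\|w-\bar w\|-\min_{v\in\Xi}\langle v,w-\bar w\rangle .$$

Near $\bar w$, the inequality $\vartheta_\varepsilon\le0$ implies (8). If $\Xi$ is empty, (8) is vacuous, and we omit this inequality and its multiplier.

By Lemma 3.1, $\bar w$ is a local solution of the problem with objective $F$ and constraints $G\le0$, (7) and $\vartheta_\varepsilon\le0$. The limiting normals at the origin to $\{(a,b)\in\mathbb R^2:0\le a\perp b\ge0\}$ are the pairs with two negative entries or with zero product.

Proposition 2.1 therefore gives a point $v\in\operatorname{co}\Xi$ and a unit vector $(\lambda,\eta^G,\eta^g,\beta,\eta_B^u,\mu)$ satisfying $\lambda\in\mathcal N$, $\eta^G\ge0$, $\mu\ge0$, (5), and

$$\Big\|\nabla_w\big[\langle\lambda,F\rangle+\langle\eta^G,G_{I_G}\rangle+\langle\eta^g,g_I\rangle+\langle\beta,\nabla_yL\rangle-\langle\eta^u_B,u_B\rangle\big](\bar w)-\mu v\Big\|\le2\varepsilon .$$

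All these conditions are closed. Letting $\varepsilon\to0$ along a subsequence, we obtain them with $\varepsilon=0$.

By the definition of $\Xi$,

$$\mu v=\nabla_w\Big[\sum_{i\in I_0\cap K}\eta_i^uu_i+\langle A,R\rangle+\langle\nu,\tau\rangle\Big](\bar w),$$

where the new coefficients satisfy (4) and $\sum_{i\in I_0\cap K}\eta_i^u+\operatorname{tr}A+\sum_j\nu_j=\mu$. The resulting multiplier is nonzero.

For (6), repeat the argument on the branch of (7) where $u_P=0$, $g_P\le0$, $u_Q\ge0$ and $g_Q=0$. □

**Remark 3.2.** In Theorem 3.1, condition (5) cannot be extended to all of $I_0$. Take $g=-y\in\mathbb R^2$ and

$$f=\tfrac12(y_1+y_2)^2+y_1y_2-\langle x,y\rangle,\qquad F=5(y_1+y_2)-2(x_1+x_2).$$

Every $y\in S(x)$ has $y_1+y_2=\max(x_1,x_2,0)$, so the origin is optimal. With $K=\{1,2\}$, every multiplier has $\eta_i^g=-\lambda$ and $\eta_i^u=2\lambda$. Even C-stationarity fails.

## 4. Optimality conditions for generic problems.

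Let $\Pi$ be the space of functions $e^{-\|y\|^2}\pi_0(y)$, where $\pi_0$ is a polynomial of degree at most $4n+7$. Its elements realize arbitrary 3-jets at any $n+2$ or fewer distinct points. To prescribe one jet and make the others zero, multiply a suitable cubic polynomial by fourth powers of affine functions, each vanishing at one of the other points but not at the chosen one.

For $E\in\mathbb R^{N\times(n+m)}$ and $\theta=(\gamma^G,\gamma^g,\pi)\in\Theta:=\mathbb R^q\times\mathbb R^p\times\Pi$, consider the data

$$F+E\binom xy,\qquad G+\gamma^G,\qquad f+\pi(y),\qquad g+\gamma^g. \tag{10}$$

In this section, all notation refers to the perturbed problem.

**Theorem 4.1.** *Fix any $C^\infty$ data. For Lebesgue almost every $(E,\theta)$, the following statements hold simultaneously for all closed preferences. At each admissible local solution, $S(\bar x)$ has at most $n+1$ points, and (I)–(III) hold for every choice of bases.*

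(I) *The only multiplier with $\lambda=0$ is zero. Some multiplier with $\|\lambda\|=1$ satisfies (4) and (5). For each partition of $B$, some multiplier with $\|\lambda\|=1$ satisfies (4) and (6).*

(II) *With $D$ as in (1) and $d:=\dim\mathcal V-1\ge0$,*

$$D+d\le N-1,\qquad k+|I_G|+|B|+\sum_{j=0}^kc(r_j,b_j)\le n. \tag{11}$$

(III) *For the Pareto preference, the multiplier satisfying (4) and (5) can be chosen so that at most $d$, and hence at most $N-1-D$, indices of $B$ are not strong.*

(IV) *For each integer $0\le t\le N-1$, the admissible local solutions at which some choice of bases gives $D+d\ge t$ form a set of Hausdorff dimension at most $N-1-t$.*

**Proof.** *Step 1: Manifolds of lower-level configurations.* Regard $\gamma^g$ as an additional parameter in the charts of §2.2. For each index set $K$, countably many charts cover all points where $\nabla_yg_K$ has full row rank.

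A *pattern* consists of the following data:

- an integer $0\le k\le n+1$;
- for each $0\le j\le k$, index sets $J_j\subseteq K_j$, an integer $r_j$, and one of these charts $\psi_j$ for $K_j$;
- index sets $I_G$ and $B$, with $B\cap K_0=\emptyset$.

There are countably many patterns. For each one, put $b_j=|J_j|$, $K=K_0$, $I=K_0\cup B$ and $I_0=J_0\cup B$.

Consider the open set of $(x,h^0,\dots,h^k,\theta)$ on which the points $y^j=\psi_j(x,\gamma^g,h^j,0)$ are defined and distinct. Let $\mathcal T$ be the subset on which each $\varphi_j$ satisfies (2), with $(r,J)=(r_j,J_j)$, and

$$G_{I_G}(x,y^0)=0,\qquad g_B(x,y^0)=0,\qquad f(x,y^j)=f(x,y^0)\quad(1\le j\le k).$$

The map that records $G_{I_G}(x,y^0)$, $g_B(x,y^0)$ and the $k+1$ jets is a submersion. Indeed, varying $\pi$ changes the jets arbitrarily and changes nothing else. Varying $\gamma^G$ and $\gamma_B^g$ changes the first two entries arbitrarily, since $y^0$ does not depend on these parameters.

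By Lemma 2.1, $\mathcal T$ is empty or a manifold of dimension $\dim\Theta+n'$, where

$$n'=n-k-|I_G|-|B|-\sum_{j=0}^kc(r_j,b_j).$$

By Sard's theorem, almost every $\theta$ is a regular value of the projection $\mathcal T\to\Theta$ for every pattern. Fix such a $\theta$. A nonempty fiber then requires $n'\ge0$.

By Lemma 2.1, an admissible pair, together with any $k\le n+1$ further lower-level solutions and any bases, gives a point of such a fiber. The case $k=n+1$ is thus impossible. This proves $|S(\bar x)|\le n+1$ and the second inequality in (11).

*Step 2: Proof of (I).* On $\mathcal T$, define $u^j$ by $u^j_{K_j}=\nabla_s\varphi_j$, with all other components zero, and put $w=(x,y^0,u^0)$. These are smooth functions on $\mathcal T$.

Let $\zeta$ be a multiplier with $\lambda=0$ at an admissible pair. View (3) as a function of $(w,\theta)$, with $\zeta$, $Z$ and $(y^j,u^j)_{j\ge1}$ frozen at their reference values. We claim that its derivative along $\mathcal T$ vanishes at the reference point. There are three kinds of terms.

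- The functions $G_{I_G}$, $g_I$, $\nabla_yL$ and $u_{I_0}$ vanish identically on $\mathcal T$.
- The matrix $H_K$ has constant nullity on $\mathcal T$. So $Z$ extends locally to a smooth $\widetilde Z$ with $H_K\widetilde Z=0$. Differentiating and multiplying by $Z^T$ gives $Z^T(\mathrm dH_K)Z=0$.
- With $u^j$ frozen and $y^j$ moving, $L(x,y^j,u^j)-f(x,y^0)$ vanishes on $\mathcal T$. Freezing $y^j$ as well does not change its derivative at the reference point, because $\nabla_yL=0$ there.

This proves the claim. Now $\nabla_w\mathcal L=0$, and the tangent space of $\mathcal T$ projects onto $\Theta$. Hence $\nabla_\theta\mathcal L=0$. In particular, for all $\dot\pi\in\Pi$,

$$\langle\beta,\nabla\dot\pi(\bar y)\rangle-\langle Z_yAZ_y^T,\nabla^2\dot\pi(\bar y)\rangle-\sum_{j=1}^k\nu_j\big(\dot\pi(y^j)-\dot\pi(\bar y)\big)=0 .$$

Interpolation and the injectivity of $Z_y$ give $\beta=0$, $A=0$ and $\nu=0$. The derivatives in $\gamma^G$ and $\gamma^g$ then give $\eta^G=0$ and $\eta^g=0$. The derivative in $u$ gives $\eta^u=0$. So $\zeta=0$, and the rest of (I) follows from Theorem 3.1.

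*Step 3: Proof of (II).* Cover $\mathcal T$ by countably many open pieces on which $Z$ can be chosen smoothly. A different choice of $Z$ only reparametrizes $A$. Over each piece, let $\mathcal Z$ consist of the triples formed by a matrix $E$, a point of the piece, and a tuple $\zeta$ with $\|\lambda\|=1$, such that $\nabla_w\mathcal L=0$ at that point.

These $n+m+|I|$ equations have surjective derivative. Since $\lambda\neq0$, varying $E$ changes the $(x,y)$-equations arbitrarily and leaves the $u$-equations unchanged. Since $\nabla_yg_K$ has full row rank, varying $\beta$ and $\eta_B^u$ changes the $u$-equations arbitrarily.

Thus $\mathcal Z$, if nonempty, is a manifold. Its dimension minus the dimension of the space of $(E,\theta)$ is

$$n'+(N-1)+|I_G|+|I|+m+(b_0+|B|)+\binom{r_0+1}2+k-(n+m+|I|)=N-1-D .$$

By Sard's theorem, for almost every $(E,\theta)$, each of the countably many fibers $\mathcal Z_{E,\theta}$ is empty or a manifold of dimension $N-1-D$.

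Over an admissible local solution with chosen bases, one such manifold contains $\{\zeta\in\mathcal V:\|\lambda\|=1\}$. By (I), this set is an ellipsoid of dimension $d\ge0$. Hence $d\le N-1-D$.

*Step 4: Proof of (III).* Let $\Lambda$ be the set of multipliers that satisfy (4) and $\sum_i\lambda_i=1$. It is convex and has dimension at most $d$. It is compact because $\zeta\mapsto\lambda$ is injective on $\mathcal V$. By (I), it contains a solution of (6) for every partition. Apply Lemma 2.2 to the functions $\eta_i^g,\eta_i^u$, $i\in B$.

*Step 5: Proof of (IV).* The smooth map from $\mathcal Z_{E,\theta}$ to $(x,y^0)$ is constant on the ellipsoid of Step 3. Its rank at the points of that ellipsoid is therefore at most $N-1-D-d$. So the solutions described in (IV) lie in countably many images of sets where the rank is at most $N-1-t$. The theorem of Federer quoted in §2.1 completes the proof. □

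**Corollary 4.1.** *For almost every $(E,\theta)$, the admissible local solutions have the following properties, for every choice of bases.*

(i) *One has $r_0(r_0+1)(r_0+2)\le6(N-1)$. If $N=1$ or $n=1$, the matrix $A$ is absent.*

(ii) *For the Pareto preference, there is an exceptional set of Hausdorff dimension at most $N-2$, empty if $N=1$, outside which the following hold. The matrix $A$ is absent, all lower-level solutions other than $\bar y$ have type $(0,0)$, and the multiplier is unique up to scale. Normalized by $\sum_i\lambda_i=1$, it satisfies (4), and every index of $B$ is strong. If also $b_0=0$, the S-type conclusion of [17, Theorem 4.3] holds.*

**Proof.** Part (i) follows from (11), since $r_0\ge1$ implies $\kappa(r_0,b_0)\ge1$ and $c(r_0,b_0)\ge2$. For (ii), we have $D=d=0$ outside the set given by (IV) with $t=1$. If $N=1$, this holds everywhere by (II). Now use (III) and Remark 3.1. □

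**Remark 4.1.** (i) If $g$ does not depend on $x$, Sard's theorem gives LICQ on the whole lower-level feasible set for almost every $\gamma^g$. When that set is bounded, Theorem 4.1 therefore covers every local solution.

(ii) The bound gives $r_0\le1$ for $N\le4$ and $r_0\le2$ for $N\le10$. For $N=2$, the only ways to have $D+d>0$ are that $\bar y$ has type $(1,0)$, that one other lower-level solution has type $(0,1)$, or that $d=1$. These cases exclude one another.

(iii) The count of $N-1$ dimensions for Pareto critical points goes back to Smale [16], and transversality was applied to bilevel programs in [4, 5, 10]. The quantity $D$ counts the equations in (2) that optimality of the follower forces but that have no multiplier in (3) to balance them. Each such equation uses up one of the $N-1$ dimensions.

## 5. Sharpness of the bounds.

**Theorem 5.1.** *Let $k$, $r_0,b_0,\dots,r_k,b_k$ and $\sigma$ be nonnegative integers with*

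$$\sigma\le b_0,\qquad D+\sigma\le N-1,\qquad n:=k+\sum_{j=0}^kc(r_j,b_j)\ge1 .$$

*For a suitable $m$, there is a smooth problem (BLPP) with the Pareto preference, a box as lower-level feasible set, and no upper-level constraints, that has the following property. After any sufficiently small smooth perturbation of $F,f$ in the $C^4$ norm on a fixed compact set, and any sufficiently small shift of the bounds, there is an admissible local solution such that:*

(I) *$S(\bar x)$ consists of $k+1$ points $y^0=\bar y,\dots,y^k$, and the active set at $y^j$ is a basis of type $(r_j,b_j)$.*

(II) *For these bases, every multiplier with $0\ne\lambda\ge0$ has $A$ positive definite, all $\nu_j>0$, and at least $\sigma$ indices of $I_0$ that are not strong.*

**Proof.** *Step 1: The lower level.* Take $m\ge\max_j(r_j+b_j)$ large enough that $[-1,1]^m$ contains distinct points $\hat y^0,\dots,\hat y^k$, where $\hat y^j$ has $r_j$ zero coordinates and all other coordinates equal to $\pm1$.

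Near $\hat y^j$, use coordinates $(h,s,s')$. Here $h\in\mathbb R^{r_j}$ lists the free coordinates, $s\in\mathbb R^{b_j}$ lists the slacks of $b_j$ active constraints, and $s'$ lists the remaining active slacks. A shift of the bounds only translates these coordinates, so we absorb it in the perturbation of the functions.

Choose a smooth $f_0$ that equals

$$\|h\|^4+\|s\|^2+\sum_is_i'$$

near each $\hat y^j$ and is positive elsewhere on the box.

Let $p_j$ be a general linear combination of the monomials $h_a$, $s_i$, $h_ah_{a'}$, $h_as_i$, of a basis of the harmonic cubic forms in $h$, and, if $j\ge1$, of the constant $1$. Every cubic form is uniquely the sum of a harmonic form and $\|h\|^2$ times a linear form. Hence $p_j$ has $c(r_j,b_j)$ coefficients besides the constant.

Let $x\in\mathbb R^n$ list all the coefficients, and set

$$f(x,y)=f_0(y)+\sum_{j=0}^k\chi_j(y)\,p_j(x,h,s).$$

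The smooth cutoffs $\chi_j$ have disjoint supports, and $\chi_j=1$ near $\hat y^j$.

*Step 2: Coordinates.* The following definitions apply to $f$ and to its small perturbations.

For $j\ge1$, let $z^j(x)=(h^j(x),0,0)$ be the point near $\hat y^j$ at which $\nabla_h\Delta_hf=0$, where $\Delta_h$ is the Laplacian. It exists and is smooth by the implicit function theorem, since $\nabla\Delta\|h\|^4=8(r_j+2)h$. At this point, the cubic Taylor form of $f$ in $h$ is harmonic. Let $v_j(x)\in\mathbb R^{c(r_j,b_j)}$ list the Taylor coefficients at $z^j(x)$ that correspond to the nonconstant terms of $p_j$. For the unperturbed $f$, we have $h^j(x)=0$, and $v_j$ is the corresponding block of $x$.

For $y=(h,s,0)$ near $\hat y^0$, put

$$u=\nabla_sf,\qquad R=\nabla_h^2f,\qquad T_j=f(x,z^j(x))-f(x,y).$$

Let $v_0\in\mathbb R^{\kappa(r_0,b_0)}$ list the distinct entries of $\nabla_s\nabla_hf$ and $\nabla_h^3f$. With $v=(v_0,\dots,v_k)\in\mathbb R^D$, define

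$$\Phi(x,h,s)=(\nabla_hf,\ s,\ u,\ R,\ T,\ v).$$

The domain and the target both have dimension $n+r_0+b_0$.

For the unperturbed $f$, we have $\Phi(0)=0$, and $\nabla\Phi(0)$ is invertible. To see this, take a vector $(\dot x,\dot h,\dot s)$ in its kernel. The entries $T,v_1,\dots,v_k$ force the variations of $p_1,\dots,p_k$ to vanish. The entries $s$, $\nabla_hf$, $u$, $R$ and $\nabla_s\nabla_hf$ do the same for $\dot s$ and for the noncubic part of $p_0$. Finally, the entry $\nabla_h^3f$ says that the harmonic variation of $p_0$ plus $4\|h\|^2\langle\dot h,h\rangle$ is the zero form. Both summands must vanish.

A $C^4$-small perturbation of $f$ changes $\Phi$ by a $C^1$-small amount. The perturbed $\Phi$ thus has a zero $(\bar x,\bar h,0)$ close to the origin, at which it is a local diffeomorphism. Put $y^0=\bar y=(\bar h,0,0)$ and $y^j=z^j(\bar x)$.

*Step 3: Proof of (I).* The values $f(\bar x,y^j)$ coincide. At each $y^j$, the derivatives $\nabla_hf$, $\nabla_h^2f$, $\nabla_h^3f$, $\nabla_sf$ and $\nabla_s\nabla_hf$ vanish. Also, $f(\bar x,\cdot)$ is $C^4$-close to $f_0$.

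Consider a feasible displacement $(e,s,s')$ from $y^j$, within a fixed neighborhood. Expanding successively in $s'$, $s$ and $e$ shows that $f(\bar x,\cdot)$ increases by at least

$$(1-\varepsilon)\Big(\|e\|^4+\|s\|^2+\sum_is_i'\Big)-\varepsilon\|e\|^2\|s\|,$$

where $\varepsilon$ tends to zero with the perturbation. This is positive for every nonzero displacement. Outside these neighborhoods, $f_0$ has a positive lower bound on the box, while the common value $f(\bar x,y^j)$ is close to zero.

Hence $S(\bar x)=\{y^0,\dots,y^k\}$. A box satisfies LICQ, so the active sets are bases and $(\bar x,\bar y)$ is admissible. The types are $(r_j,b_j)$, because $\nabla_h^2f=0$, $\nabla_sf=0$ and $\nabla_{s'}f>0$ at $y^j$.

*Step 4: The objectives.* Every feasible pair near $(\bar x,\bar y)$ has $s'=0$, and $\Phi$ maps it into the cone

$$\mathcal C=\{\nabla_hf=0,\quad0\le s\perp u\ge0,\quad R\succeq0,\quad T\ge0\}.$$

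Put $\omega=(v,(s_i-u_i)_{i\le\sigma})\in\mathbb R^{D+\sigma}$. Since $N\ge D+\sigma+1$, there are vectors $a_1,\dots,a_N$ with $\max_l\langle a_l,\omega\rangle\ge2\|\omega\|_1$ for all $\omega$. One can take the vertices of a large simplex around the origin, with repetitions.

Define linear functions on the target of $\Phi$ by

$$\ell_l=\operatorname{tr}R+\sum_jT_j+\sum_{i>\sigma}(s_i+u_i)-\sum_{i\le\sigma}(s_i+u_i)+\langle a_l,\omega\rangle .$$

On $\mathcal C$ we have $s_i+u_i=|s_i-u_i|$. So for some constant $c_*>0$,

$$\max_l\ell_l\ \ge\ \operatorname{tr}R+\sum_jT_j+\sum_{i>\sigma}(s_i+u_i)+\|\omega\|_1\ \ge\ c_*\|\Phi\|\qquad\text{on }\mathcal C .$$

Define the unperturbed objectives by $F_l=\ell_l\circ\Phi$ near $(0,\hat y^0)$, using the unperturbed $\Phi$ and no dependence on $s'$, and extend them smoothly.

For perturbed data, the derivative of $F_l\circ\Phi^{-1}$ at zero is close to $\ell_l$. Consequently, all feasible pairs sufficiently near $(\bar x,\bar y)$ satisfy

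$$\max_l\big[F_l(x,y)-F_l(\bar x,\bar y)\big]\ge\tfrac12c_*\|\Phi\| .$$

Thus $(\bar x,\bar y)$ is a local solution.

*Step 5: Proof of (II).* Choose $Z$ so that $Z_y$ is the inclusion of the $h$-coordinates. Since the constraints are affine and independent of $x$, the matrix $R(w)$ of §3 is $\nabla_h^2f$. Moreover, $\mathrm d\tau_j=\mathrm dT_j$ at the solution, because $\nabla_hf(\bar x,y^j)=0$.

Substitute $s'=0$ and the lower-level multiplier $(\nabla_sf,\nabla_{s'}f)$ into (3), and differentiate in $(x,h,s)$. Every multiplier satisfies

$$\mathrm d\langle\lambda,F\rangle=\langle\eta^g_{I_0},\mathrm ds\rangle+\langle\eta^u,\mathrm du\rangle-\langle\beta_h,\mathrm d\nabla_hf\rangle+\langle A,\mathrm dR\rangle+\langle\nu,\mathrm dT\rangle ,$$

where $\beta_h$ is the $h$-part of $\beta$.

Normalize $\lambda\ge0$ by $\sum_l\lambda_l=1$. In the coordinates $\Phi$, the left side is close to $\sum_l\lambda_l\ell_l$, uniformly in $\lambda$. Comparing coefficients shows that $A$ is close to the identity, each $\nu_j$ is close to $1$, and $\eta_i^g+\eta_i^u$ is close to $-2$ for $i\le\sigma$. This proves (II). □

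**Remark 5.1.** (i) Theorem 5.1 covers all small parameters in (10). With $\sigma=0$, it realizes every list of types satisfying (1), apart from the trivial list consisting of one point of type $(0,0)$. It does so with the least $n$ allowed by (11).

(ii) If $r_0=0$, then $I_+$ is also a basis at $\bar y$, because $\nabla_s^2f$ is positive definite. This basis gives the same $D$ and the same multipliers, and it has $B=I_0$. The choice $\sigma=b_0=N-1-D$ shows that the bound in Theorem 4.1(III) is attained.

(iii) In these examples, any of the stationarity systems of [17, §4] would give a multiplier with $0\ne\lambda\ge0$ and $A=0$. This follows from [17, Proposition 4.3] and Remark 3.1, after the value-function term belonging to $\bar y$ is absorbed into $\eta^g$. Hence all those systems fail when $r_0\ge1$. The smallest case is $N=n=2$ and $m=1$, as in Example 1.1. Thus, with two or more objectives, the calmness hypotheses of [17] cannot simply be deleted, even for generic data. The largest rank of $A$ that is generically needed at admissible solutions, over all dimensions, is exactly $\max\{r:\binom{r+2}3\le N-1\}$.

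## References

[1] Bai, K., J. J. Ye. 2022. Directional necessary optimality conditions for bilevel programs. *Math. Oper. Res.* **47** 1169–1191.

[2] Bai, K., W. Yao, J. J. Ye, J. Zhang. 2026. Directional first order approach for a class of bilevel programs. arXiv:2602.22573.

[3] Bárány, I. 1982. A generalization of Carathéodory's theorem. *Discrete Math.* **40** 141–152.

[4] Bouza Allende, G., G. Still. 2013. Solving bilevel programs with the KKT-approach. *Math. Programming* **138** 309–332.

[5] Dorsch, D., H. Th. Jongen, V. Shikhman. 2013. On intrinsic complexity of Nash equilibrium problems and bilevel optimization. *J. Optim. Theory Appl.* **159** 606–634.

[6] Federer, H. 1969. *Geometric Measure Theory*. Springer, New York.

[7] Gfrerer, H. 2014. Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. *SIAM J. Optim.* **24** 898–931.

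[8] Harder, F. 2020. A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. arXiv:2011.04474.

[9] Jiang, X., C. He, M. Hong, S. Zhang. 2026. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409.

[10] Jongen, H. Th., V. Shikhman. 2012. Bilevel optimization: On the structure of the feasible set. *Math. Programming* **136** 65–89.

[11] Ke, R., W. Yao, J. J. Ye, J. Zhang. 2022. Generic property of the partial calmness condition for bilevel programming problems. *SIAM J. Optim.* **32** 604–634.

[12] Ma, X., W. Yao, J. J. Ye, J. Zhang. 2021. Combined approach with second-order optimality conditions for bilevel programming problems. arXiv:2108.00179.

[13] Mirrlees, J. 1999. The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econom. Stud.* **66** 3–21.

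[14] Mordukhovich, B. S. 2006. *Variational Analysis and Generalized Differentiation*, Vol. 2: *Applications*. Springer, Berlin.

[15] Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer, Berlin.

[16] Smale, S. 1973. Global analysis and economics I: Pareto optimum and a generalization of Morse theory. M. M. Peixoto, ed. *Dynamical Systems*. Academic Press, New York, 531–544.

[17] Ye, J. J. 2011. Necessary optimality conditions for multiobjective bilevel programs. *Math. Oper. Res.* **36** 165–184.

[18] Ye, J. J., D. L. Zhu. 2010. New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. *SIAM J. Optim.* **20** 1885–1905.

[19] Ye, J. J., Q. J. Zhu. 2003. Multiobjective optimization problems with variational inequality constraints. *Math. Programming* **96** 139–160.
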